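\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bc}{{\bf c}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\err}{err}

\title{Spectral Learning of Multivariate Extremes in Heavy-Tailed Noise}
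\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, eigengap, nearest neighbor graphs, Poincar\'e inequality, regular variation, spectral clustering}

\begin{document}

\begin{abstract}
We study spectral clustering of multivariate extremes when the angular measure has both atoms and a continuous part, as happens when heavy-tailed noise is added to a linear factor model. The extremal $k$-nearest neighbor graph is then connected, so the clusters cannot be read off from its components. We determine the order of the smallest eigenvalues of its Laplacian and find a transition in the dimension $d$. If $d\ge3$ and there are $p$ atoms, a diverging gap separates the first $p+1$ eigenvalues from the rest, and the standard algorithm consistently recovers one cluster for each atom and one for the noise. This holds for every tail index and any number of factors, and it gives consistent estimators of the number of atoms and of both parts of the angular measure. If $d=2$, the eigenvectors converge to sines and cosines that do not depend on the angular measure, and the algorithm is inconsistent for every two-factor model.
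\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The consequences of an extreme event depend on which variables become large together. For a heavy-tailed random vector this information is carried by the angular measure, the limiting law of the direction of a large observation. Few observations are informative about this measure, and much recent work therefore looks for simple structure in it; see \cite{EI} for a survey. One line of research clusters the extremal directions \cite{JW,FI,DTB}. A closely related one fits heavy-tailed factor models \cite{ZBMNW,BB}.

Avella Medina, Davis and Samorodnitsky \cite{ADS} proposed to apply spectral clustering to the $k$-nearest neighbor ($k$-NN) graph of the extremal directions. They proved consistency for the linear factor model $\bX=A\bZ$ in dimension $d=2$ with tail index $\alpha>1$, by showing that the graph falls apart into one component for each atom of the angular measure. Their experiments suggest much more. They added noise as heavy-tailed as the factors, which gives the angular measure a continuous part supported on the whole sphere. When it was allowed one extra cluster, their algorithm still found the atoms and collected the noise in the extra cluster. This was also the setting in which it improved most clearly on spherical $k$-means. They left open the analysis of extremal graphs for angular measures that are not discrete.

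We give such an analysis for the noisy factor model. Suppose that there are $p$ atoms and $N$ extremes, put $\rho=k/N$, and let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized graph Laplacian. We prove the following as $\rho\to0$, with some $\beta>0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & $\lambda_2,\dots,\lambda_{p+1}$ & $\lambda_{p+2}$ & misclassified fraction\\ \hline
$d\ge4$ & $\asymp\rho$ & $\gtrsim\rho^{1-\beta}$ & $\lesssim\rho^{\beta}$\\
$d=3$ & $\asymp\rho/\log(1/\rho)$ & $\gtrsim\rho$ & $\lesssim1/\log(1/\rho)$\\
$d=2$ & $\asymp\rho^2$ & $\asymp\rho^2$ & $\gtrsim1$ when $p=2$
\end{tabular}
\end{center}
Thus for $d\ge3$ the unmodified algorithm splits the angular measure into its atoms and its continuous part, with no preliminary denoising. It fails in the one dimension covered by the consistency theorem of \cite{ADS}. The results hold for all $\alpha>0$ and allow $p>d$. They cover every threshold admitted by the theory in \cite{ADS}, for all $k=o(N)$ above a constant multiple of $\log N$.

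The transition has a simple explanation. The noise points form a graph resembling a $(d-1)$-dimensional lattice of cliques, and the points of each atom are attached to it at a single site. Such sites cut a circle into pieces, but they have negligible capacity on a sphere of higher dimension. The hard part is to exclude other bottlenecks. Observations with two large factors produce thin, heavy filaments that leave each atom. The law of the extremal directions therefore has neither a uniformly bounded density nor a uniform doubling property. We show that, despite this, every small cap lies in a comparable cap in which nearest neighbors lead towards the center. This gives a lower bound on all local cuts, from which we obtain a Poincar\'e inequality on each cluster.

The general consistency theory for spectral clustering concerns a fixed sampling law \cite{vLBB}, and for shrinking neighborhoods it assumes a density bounded above and below \cite{GTS,CGT}. Eigengaps for nearly separated clusters are studied in \cite{SWY} for a fixed kernel and in \cite{HHOS} for continuum operators. Maier, Hein and von Luxburg \cite{MHL} treat $k$-NN graphs with background noise, but they first delete the background with a density estimator. The closest result to our transition is that of Bungert and Slep\v{c}ev \cite{BS}. They show that the normalized Laplacian of an $\epsilon$-neighborhood graph on two intersecting manifolds decouples in the limit when the intersection has codimension at least two in one of them. Their mechanism is also capacity, but their manifolds and densities are fixed and regular. Here the clusters collapse to points as the sample grows, and we need quantitative bounds inside them.

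Sections \ref{sec:rv} and \ref{sec:alg} recall regular variation and the algorithm. Section \ref{sec:model} introduces the model and describes the law of the extremal directions at all scales. Section \ref{sec:spec} establishes the eigengap and consistency for $d\ge3$. Section \ref{sec:ill} treats the simulation model of \cite{ADS} and the bivariate case, and Section \ref{sec:disc} lists what remains open. The longer proofs are in the Appendix.

\section{Background on regular variation}\label{sec:rv}

Let $\|\cdot\|$ be the Euclidean norm on $\bbr^d$, $d\ge2$, and let $\bbS$ be the unit sphere. Its dimension is $m=d-1$. A random vector $\bX$ is regularly varying with index $\alpha>0$ and angular measure $\Gamma$ if, for all $t>0$,
\[
\frac{\bbP(\|\bX\|>tu)}{\bbP(\|\bX\|>u)}\to t^{-\alpha}
\quad\text{and}\quad
\mu_u:=\bbP\Bigl(\frac{\bX}{\|\bX\|}\in\cdot\,\Bigm|\,\|\bX\|>u\Bigr)\Rightarrow\Gamma
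\]
as $u\to\infty$. The tail measure of a sum of independent regularly varying vectors with comparable tails is the sum of their tail measures; see \cite{Res}.

Given iid copies $\bX_1,\dots,\bX_n$ and a threshold $u=u_n$, let $\bY_1,\dots,\bY_N$ be the directions of the observations whose norm exceeds $u$. Conditionally on $N$ they are iid with law $\mu=\mu_u$. All statements below are conditional on $N$, and $\mu_N$ denotes the empirical measure of the $\bY_i$.

We write $\dist$ for geodesic distance on $\bbS$, $B(x,s)$ for the closed cap with center $x$ and radius $s$, and $|F|$ for surface measure. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the model and on the fixed ingredients of the algorithm, and not on $u$, $N$ or $k$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Spectral clustering of extremes}\label{sec:alg}

\subsection{The graph}
Let $\NN(i)$ be the set of indices of the $k$ nearest neighbors of $\bY_i$, and let $r_i$ be the distance from $\bY_i$ to the farthest of them. In our model ties have probability zero. We join $i$ and $j$ if $j\in\NN(i)$ or $i\in\NN(j)$. An edge has weight $w_{ij}=\mathcal K(\|\bY_i-\bY_j\|)$, where $\mathcal K$ is continuous and positive on $[0,2]$ and $\mathcal K(0)=1$. All other weights are zero. This includes the unweighted graph and the kernel $\mathcal K(t)=e^{-t}$ used in \cite{ADS}.

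A point of $\bbr^d$ is among the $k$ nearest neighbors of at most $C_dk$ other points \cite{Sto}. Hence the degrees $d_i=\sum_jw_{ij}$ satisfy $d_i\asymp k$.

\subsection{The algorithm}
Let $W=(w_{ij})$, $D=\mathrm{diag}(d_i)$ and $L=I-D^{-1/2}WD^{-1/2}$. To find $q$ clusters, the algorithm of \cite{NJW} forms the $N\times q$ matrix of orthonormal eigenvectors for the smallest eigenvalues $\lambda_1\le\dots\le\lambda_q$ of $L$. It scales each row to unit length and partitions the rows into $q$ groups by minimizing the $K$-means cost. For our positive results, any partition whose cost is within a fixed factor of the minimum will do.

\subsection{Eigenvalues and energy}
For $\phi\in\bbr^N$ and $F\subset\bbS$ put $\|\phi\|_N^2=N^{-1}\sum_i\phi_i^2$ and
\[
\tau(F)=\frac1{k^2}\sum_{i:\bY_i\in F}\sum_{j\in\NN(i)}|\phi_i-\phi_j|,\qquad
E(F)=\frac1{k^2}\sum_{i:\bY_i\in F}\sum_{j\in\NN(i)}(\phi_i-\phi_j)^2 .
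\]
We use the same notation for sets of vertices, and call $E=E(\bbS)$ the energy of $\phi$. With $\rho=k/N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:CS}
\tau(F)^2\le\rho^{-1}\mu_N(F)\,E(F).
\end{equation}
The eigenvalues of $L$ are the min--max values of the quotient
\begin{equation}\label{e:Ray}
\frac{\sum_{i<j}w_{ij}(\phi_i-\phi_j)^2}{\sum_id_i\phi_i^2}\asymp\frac{\rho E}{\|\phi\|_N^2}.
\end{equation}

\section{The noisy linear factor model and its angular components}\label{sec:model}

We consider the model
\begin{equation}\label{e:model}
\bX=A\bZ+\beps=\sum_{j=1}^p\ba_jZ_j+\beps,
\end{equation}
where the columns $\ba_j\in\bbr^d$ are nonzero and have distinct directions $\bc_j=\ba_j/\|\ba_j\|$. They need not be linearly independent. Throughout the paper we assume the following, for some $\alpha>0$.
\begin{enumerate}
\item[(A1)] The factors $Z_j$ are iid and nonnegative, with $\bbP(Z_1>z)\sim c_Zz^{-\alpha}$. On some half-line $[z_0,\infty)$ their law has a density $\asymp z^{-\alpha-1}$.
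\item[(A2)] The noise $\beps$ is independent of $\bZ$ and has a continuous positive density $g$. There is a continuous positive function $g_\infty$ on $\bbS$ such that $\|y\|^{d+\alpha}g(y)-g_\infty(y/\|y\|)\to0$ as $\|y\|\to\infty$.
\end{enumerate}
Then $\bbP(\|\bX\|>u)\sim c_Xu^{-\alpha}$ for some $c_X>0$, and
\[
\Gamma=\sum_{j=1}^p\pi_j\delta_{\bc_j}+\pi_0\Gamma_0,\qquad
\pi_j=\frac{c_Z\|\ba_j\|^\alpha}{c_X},\qquad
\pi_0\Gamma_0(dx)=\frac{g_\infty(x)}{\alpha c_X}\,dx,
\]
where $\Gamma_0$ is a probability measure. The \emph{label} $J\in\{0,\dots,p\}$ of an observation records which summand in \eqref{e:model} has the largest norm, with $J=0$ for the noise. For a partition of the extremes into $p+1$ clusters, $\err$ denotes the fraction whose cluster differs from their label, minimized over the numbering of the clusters.

If $f$ is the density of $\bX$, then $\mu$ has density
\begin{equation}\label{e:h}
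h(x)=\frac1{\bbP(\|\bX\|>u)}\int_u^\infty f(tx)\,t^m\,dt .
\end{equation}
Call \eqref{e:model} the \emph{reference model} when the factors have density $\alpha(1+z)^{-\alpha-1}$ on $[0,\infty)$ and the noise has density proportional to $(1+\|y\|)^{-d-\alpha}$. Its density $f_{\rm ref}$ satisfies
\begin{equation}\label{e:ref}
f\asymp f_{\rm ref}.
\end{equation}
Indeed, the two noise densities are comparable, and they change by bounded factors under bounded shifts. The two factor laws give comparable masses to each interval in a partition of $[0,\infty)$ into intervals of length $z_0+1$.

Define
\[
\ell_j(x)=\dist(x,\bc_j)+1/u,\qquad \ell(x)=\min_j\ell_j(x),\qquad \nu(\theta)=(u\theta)^{-\alpha}+\theta^m .
\]
The next lemma shows that $\nu(\theta)$ is the order of the mass at distance about $\theta$ from an atom. The first term of $\nu$ comes from the factor and the second from the noise. The proof is in the Appendix.

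\begin{lemma}\label{l:mass}
The following hold for all large $u$.
\begin{enumerate}
\item[(i)] $h(x)\gtrsim\nu(\ell(x))\,\ell(x)^{-m}$. In particular $h\gtrsim1$.
\item[(ii)] An extreme direction $\bY$ with label $J$ satisfies $\bbP(\bY\in F,J=0)\lesssim|F|$, and $\bbP(J=j,\ \ell_j(\bY)\ge\theta)\lesssim(u\theta)^{-\alpha}$ for $j\ge1$. Hence $\mu(F)\lesssim|F|+(u\theta)^{-\alpha}$ for $F\subset\{\ell\ge\theta\}$.
\item[(iii)] For each fixed $H\ge1$, $\mu(B(x,Hs))\lesssim(1+us)^\alpha\mu(B(x,s))$.
\item[(iv)] There is $\gamma\in(0,1]$ such that $\mu(B(x,s))\lesssim(s/s')^\gamma\mu(B(x,s'))$ for $0<s\le s'\le1/u$.
\end{enumerate}
\end{lemma}

Bounds on masses alone do not control a nearest neighbor graph. A heavy filament surrounded by a heavy tube, for example, could be almost cut off from the other points. The next theorem excludes such configurations. Given $c_1\in(0,1)$, call a cap $B(o,\theta)$ \emph{inward} if
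\begin{equation}\label{e:inward}
\mu\bigl(B(x,s)\cap\{y:\dist(y,o)<t\}\bigr)\ge c_1\,\mu(B(x,s))
\end{equation}
whenever $t=\dist(x,o)\le\theta$ and $0<s\le2t$.

\begin{theorem}\label{t:inward}
There are constants $c_1,\theta_0>0$ and $\Lambda_0\ge1$, not depending on $u$, with the following properties. The caps $B(\bc_j,\theta_0)$ are inward, and every cap of radius $s\le\theta_0$ is contained in an inward cap of radius at most $\Lambda_0s$.
\end{theorem}

\begin{proof}
By \eqref{e:ref} we may work in the reference model. Write $\xi_0=\beps$ and $\xi_j=Z_j$. For $S\subset\{0,\dots,p\}$ let $A_S\xi_S$ be the sum of the corresponding terms in \eqref{e:model}. Let $\cL$ be the finite family of ranges of the linear maps $A_S$. Distances to subspaces are Euclidean.

\emph{Step 1: local contractions.} We claim that there is $K_0$ with the following property. If $o\in\bbr^d$, $s>0$, and each subspace in $\cL$ either contains $o$ or is farther than $K_0s$ from $o$, then
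\begin{equation}\label{e:dil}
f(o+\lambda(y-o))\gtrsim f(y)\qquad\text{for }\|y-o\|\le s,\ \ 1/8\le\lambda\le1 .
\end{equation}
Let $H$ be a large constant. One of the $p+2$ intervals $(H^ls,H^{l+1}s]$, $0\le l\le p+1$, contains none of the numbers $\|\xi_j\|$. The event $\{\|\bX-o\|\le s\}$ is therefore covered by the finitely many sets
\[
\Omega_{l,S}=\bigl\{\|\bX-o\|\le s,\ \|\xi_j\|>H^{l+1}s\ (j\in S),\ \|\xi_j\|\le H^ls\ (j\notin S)\bigr\}.
\]
On $\Omega_{l,S}$ we have $\|A_S\xi_S-o\|\le C_1H^ls$, where $C_1$ depends only on $A$. Put $K_0=C_1H^{p+1}$. If $\Omega_{l,S}$ is nonempty, the hypothesis then forces $o$ to lie in the range of $A_S$. With $A_S^+$ the pseudoinverse, consider the affine map
\[
\xi_{S^c}\mapsto\lambda\xi_{S^c},\qquad \xi_S\mapsto\xi_S-(1-\lambda)A_S^+(A_S\xi_S-o).
\]
It sends $\bX$ to $o+\lambda(\bX-o)$. Its linear part has eigenvalues in $\{\lambda,1\}$, so its Jacobian is at least $8^{-d-p}$. The variables outside $S$ move towards zero, which does not decrease their densities. If $H\ge2C_1\max_S\|A_S^+\|$, then on $\Omega_{l,S}$ each variable in $S$ moves by at most half its norm. It stays in the support of its law, and its density changes by a bounded factor. Summing over $(l,S)$ gives $\bbP(\bX\in F)\lesssim\bbP(\bX\in o+\lambda(F-o))$ for all Borel sets $F\subset\{\|y-o\|\le s\}$. Since $f$ is continuous, \eqref{e:dil} follows. Scaling all the $\xi_j$ shows in the same way that
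\begin{equation}\label{e:scale}
f(\lambda y)\asymp f(y)\qquad\text{for } y\in\bbr^d,\ \ 1/2\le\lambda\le2 .
\end{equation}

\emph{Step 2: a sufficient condition.} Let $o\in\bbS$ and $\theta\le1/6$, and suppose that
\begin{equation}\label{e:adm}
\text{each subspace in $\cL$ contains $o$ or is farther than $6K_0\theta$ from $o$.}
\end{equation}
We show that $B(o,\theta)$ is inward. Use polar coordinates $y(a,e)=o\cos a+e\sin a$, where $e$ is a unit vector orthogonal to $o$. Let $0<a/4\le a'\le a\le3\theta$ and $v>0$. Apply \eqref{e:dil} to the point $vy(a,e)$, with center $(v\cos a)o$, radius $6\theta v\cos a$ and $\lambda=\tan a'/\tan a$. The image point is $v(\cos a/\cos a')y(a',e)$. By \eqref{e:scale} and \eqref{e:h}, the radial density $h_e(a)=h(y(a,e))\sin^{m-1}a$ therefore satisfies
\begin{equation}\label{e:star}
h_e(a')\gtrsim h_e(a)\qquad\text{for }0<a/4\le a'\le a\le3\theta .
\end{equation}

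Now let $x=y(t,e_0)$ with $t\le\theta$, and let $0<s\le2t$. For each $e$, the set $I_e=\{a\in(-\pi,\pi]:y(a,e)\in B(x,s)\}$ is empty or is an interval in $[-3t,3t]$. Its midpoint $a_0$ satisfies $\tan a_0=\langle e,e_0\rangle\tan t$, so $a_0\le t$. Hence the map $a\mapsto t-(a-t)/8$ sends $I_e\cap(t,3t]$ into $I_e\cap[3t/4,t)$. By \eqref{e:star},
\[
\int_{I_e\cap(t,3t]}h_e(a)\,da\lesssim\int_{I_e\cap[0,t)}h_e(a)\,da .
\]
Integrating over $e$ proves \eqref{e:inward}.

\emph{Step 3: choice of the center.} A fixed point $\bc_j$ satisfies \eqref{e:adm} for all small $\theta$. Given a cap $B(x,s)$, let $\cL(t)$ consist of the subspaces in $\cL$ within distance $t$ of $x$. For a large constant $H'$, one of the values $t=s,H's,\dots,(H')^{\#\cL}s$ satisfies $\cL(t)=\cL(H't)$. Let $L_*$ be the intersection of the subspaces in $\cL(t)$. The largest of the distances to these subspaces is a norm on $\bbr^d/L_*$. So $x$ is within $C_2t$ of $L_*$, where $C_2$ depends only on $A$. For small $s$, the normalized projection $o$ of $x$ on $L_*$ has $\dist(x,o)\le2C_2t$. Put $\theta=(2C_2+1)t$, so that $B(x,s)\subset B(o,\theta)$ and $\theta\lesssim s$. The subspaces outside $\cL(t)$ are farther than $(H'-2C_2)t$ from $o$. Thus \eqref{e:adm} holds if $H'$ is large enough.
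\end{proof}

We decrease $\theta_0$, if necessary, so that it is at most $1/6$ and at most a tenth of the distance between any two atoms.

\section{Asymptotic analysis of the spectrum of the extremal $k$-NN graph}\label{sec:spec}

We first turn Theorem \ref{t:inward} into a bound on the local oscillation of functions on the graph. We then show that functions of small energy are nearly constant on each cluster. The eigengap and consistency follow from this. Throughout the section we assume that
\begin{equation}\label{e:cond}
G\log N\le k\le\rho_0N\qquad\text{and}\qquad \rho\ge u^{-\alpha m/(m+\alpha)},
\end{equation}
where $G$ is a large constant and $\rho_0$ is a small one.

\begin{remark}\label{r:cond}
The quantity $u^{-\alpha m/(m+\alpha)}$ is the order of $\min_\theta\nu(\theta)$, the mass of the zone in which an atom and the noise have comparable densities. The second condition thus asks that $k$ be of at least the order of the number of extremes in this zone. For $N\asymp nu^{-\alpha}\to\infty$ it is automatic when $N=O(n^{m/(2m+\alpha)})$. This includes the range $N=o(n^{1/(\alpha+3)})$ to which the growth condition of \cite{ADS} restricts the threshold.
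\end{remark}

\subsection{Local cuts}
All the information we need about the sample directions is in the next lemma.

\begin{lemma}\label{l:VC}
Let $\eta\in(0,1)$. If $G$ is large enough, depending on $\eta$ and $d$, then with probability at least $1-1/N$,
\begin{equation}\label{e:VC}
|\mu_N(F)-\mu(F)|\le\eta\,(\mu(F)+\rho)
\end{equation}
for every intersection $F$ of two open or closed caps.
\end{lemma}

\begin{proof}
These sets form a class whose VC dimension $V$ depends only on $d$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, the bound $|\mu_N(F)-\mu(F)|\le t\max(\mu(F),\mu_N(F))^{1/2}$ holds on the whole class with probability at least $1-8(2N+1)^Ve^{-Nt^2/4}$. Take $t=\eta\sqrt\rho/2$.
\end{proof}

From now on we work on the event \eqref{e:VC} with $\eta=c_1/10$, and we put $\kappa=c_1/4$. Define $r(x)$ by $\mu(B(x,r(x)))=2\rho$. The function $r$ is positive and $1$-Lipschitz, and $r\lesssim\rho^{1/m}$ by Lemma \ref{l:mass}(i). By \eqref{e:VC}, each cap $B(x,r(x))$ contains at least $k+1$ sample points, so $r_i\le r(\bY_i)$. Also $\mu(B(\bY_i,r_i))\ge\rho/2$. If $\bY_i$ lies in an inward cap with center $o$ and $t=\dist(\bY_i,o)$, there are consequently two possibilities.
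\begin{enumerate}
\item[(a)] If $r_i\le2t$, then by \eqref{e:inward} and \eqref{e:VC} at least $\kappa k$ of the nearest neighbors of $\bY_i$ are strictly closer to $o$ than $\bY_i$ is.
\item[(b)] If $r_i>2t$, then every other sample point in $B(o,t)$ is a nearest neighbor of $\bY_i$.
\end{enumerate}

For $\psi\ge0$ and a set of vertices $\cW$, let $T(\psi;\cW)$ be the maximum of $k^{-1}\sum_{i\in S}\psi_i$ over sets $S\subset\cW$ with at most $k$ elements.

\begin{lemma}\label{l:order}
Let $\cW$ be a totally ordered set of vertices and $\cW_0\subset\cW$. Suppose that each $i\in\cW\setminus\cW_0$ has at least $\kappa k$ predecessors in $\NN(i)$. Then for all $\phi\in\bbr^N$ and $b\in\bbr$,
\[
T(|\phi-b|;\cW)\lesssim T(|\phi-b|;\cW_0)+\tau(\cW).
\]
\end{lemma}

\begin{proof}
Let $S\subset\cW$ and consider its first $s=\min(\#S,\lceil\kappa k/2\rceil)$ elements. Each has fewer than $\kappa k/2$ predecessors in $S$. So each of them that is not in $\cW_0$ has at least $\kappa k/2$ nearest neighbors in $\cW\setminus S$. Therefore
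\[
\frac\kappa2\min(\#S,k)\le s\le\min(\#(S\cap\cW_0),k)+\frac2{\kappa k}\sum_{i\in S}\#\bigl(\NN(i)\cap(\cW\setminus S)\bigr).
\]
Apply this to $S_t=\{i\in\cW:|\phi_i-b|>t\}$, divide by $k$, and integrate over $t>0$. The claim follows because $T(|\phi-b|;\cW)=k^{-1}\int_0^\infty\min(\#S_t,k)\,dt$, and likewise for $\cW_0$.
\end{proof}

For $x\in\bbS$ let $\bar\phi(x)$ be the average of $\phi$ over the $k$ sample points nearest to $x$, with ties broken by index. Note that
\begin{equation}\label{e:self}
|\phi_i-\bar\phi(\bY_i)|\le\frac1k\sum_{j\in\NN(i)}|\phi_i-\phi_j| .
\end{equation}

\begin{proposition}\label{p:osc}
Let $\Lambda=6\Lambda_0$. If $w\in\bbS$ and $r(w)\le s\le\theta_0/3$, then
\[
|\bar\phi(x)-\bar\phi(y)|\lesssim\tau(B(w,\Lambda s))\qquad\text{for all }x,y\in B(w,s).
\]
\end{proposition}

\begin{proof}
The $k$ sample points nearest to any $x\in B(w,s)$ lie in $B(w,3s)$. By Theorem \ref{t:inward} this cap is contained in an inward cap $B(o,\theta)\subset B(w,\Lambda s)$. Let $\cW$ be the set of vertices in $B(o,\theta)$, ordered by distance to $o$, and let $\cW_0$ consist of the first $\lceil\kappa k\rceil$ of them. By (a) and (b), Lemma \ref{l:order} applies.

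A vertex of $\cW_0$ has fewer than $\kappa k$ predecessors, so it falls under (b). Hence any two vertices of $\cW_0$ are joined. If $b$ is the mean of $\phi$ over $\cW_0$, it follows that $T(|\phi-b|;\cW_0)\lesssim\tau(\cW_0)$. Thus $|\bar\phi(x)-b|\le T(|\phi-b|;\cW)\lesssim\tau(\cW)$ for every $x\in B(w,s)$.
\end{proof}

\subsection{A Poincar\'e inequality on the clusters}
For the rest of this section let $d\ge3$. For a large constant $K$ put
\[
\theta_-=\frac{\rho^{-1/\alpha}}{Ku},\qquad\theta_+=K\rho^{1/m}.
\]
The second condition in \eqref{e:cond} says that $u\rho^{1/m}\ge\rho^{-1/\alpha}$. Hence $\theta_-\le\theta_+/K^2$ and $(u\theta_+)^{-\alpha}\le K^{-\alpha}\rho$. We divide the sphere into the \emph{cores} $\cD_j=\{\ell_j\le\theta_-\}$, the \emph{necks} $\{\theta_-\le\ell_j\le\theta_+\}$, $j=1,\dots,p$, and the \emph{background} $\cD_0=\{\ell\ge\theta_+\}$.

If $\ell(x)\le2\theta_-$ or $\ell(x)\ge\theta_+/2$, then $\rho/\nu(\ell(x))$ is small for large $K$. Lemma \ref{l:mass}(i), applied on $B(x,\ell(x)/2)$, then gives
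\begin{equation}\label{e:r}
r(x)\lesssim\ell(x)\Bigl(\frac{\rho}{\nu(\ell(x))}\Bigr)^{1/m}\qquad\text{and}\qquad\Lambda r(x)\le\frac{\ell(x)}{100}.
\end{equation}
If $\ell(x)\ge\theta_+/2$, part (ii) of the lemma also gives $2\rho\le Cr(x)^m+CK^{-\alpha}\rho$, with $C$ independent of $K$. So for large $K$,
\begin{equation}\label{e:rout}
r(x)\asymp\rho^{1/m}\qquad\text{if }\ell(x)\ge\theta_+/2 .
\end{equation}
We fix $K$ so that these bounds hold and $r\le\theta_+/4$ everywhere. Implied constants may now depend on $K$. We then take $\rho_0$ small enough that $100/u\le\theta_-$ and $4\theta_+\le\theta_0$. By Lemma \ref{l:mass}(ii) and \eqref{e:VC},
\begin{equation}\label{e:neck}
\mu_N(\theta_-/8\le\ell_j\le4\theta_+)\lesssim\rho .
\end{equation}

Let $\cV_j=\{i:\ell_j(\bY_i)\le\theta_+\}$ for $j\ge1$, and let $\cV_0$ be the set of remaining vertices. By Lemma \ref{l:mass}(i) and \eqref{e:VC}, each of these $p+1$ sets has $\gtrsim N$ elements. Set
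\[
(\zeta,R)=\begin{cases}(\rho^\beta,\ 1)&\text{if }d\ge4,\\(1,\ \log(1/\rho))&\text{if }d=3.\end{cases}
\]
The following is our main technical result. It is proved in the Appendix.

\begin{proposition}\label{p:poinc}
There are a constant $\beta\in(0,1/3]$, depending only on the model, and linear functionals $b_0,\dots,b_p$ on $\bbr^N$ such that, for every $\phi$,
\begin{align}
\frac1N\sum_{j=0}^p\sum_{i\in\cV_j}(\phi_i-b_j(\phi))^2&\lesssim\zeta E,\label{e:P1}\\
\max_j\,(b_j(\phi)-b_0(\phi))^2&\lesssim RE.\label{e:P2}
\end{align}
\end{proposition}

\subsection{The eigengap and consistency}
We can now prove the main results.

\begin{theorem}\label{t:gap}
Let $d\ge3$ and assume (A1) and (A2). There are $G,\rho_0>0$ such that, under \eqref{e:cond} and with probability at least $1-1/N$, the extremal $k$-NN graph is connected and
\begin{align*}
\lambda_2\asymp\lambda_{p+1}&\asymp\rho, & \lambda_{p+2}&\gtrsim\rho^{1-\beta}, & &\text{if }d\ge4,\\
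\lambda_2\asymp\lambda_{p+1}&\asymp\frac{\rho}{\log(1/\rho)}, & \lambda_{p+2}&\gtrsim\rho, & &\text{if }d=3.
\end{align*}
\end{theorem}

\begin{proof}
On the subspace $\{b_0=\dots=b_p=0\}$, whose codimension is at most $p+1$, \eqref{e:P1} gives $\|\phi\|_N^2\lesssim\zeta E$. By \eqref{e:Ray}, $\lambda_{p+2}\gtrsim\rho/\zeta$. On the subspace $\{b_0=0\}$, \eqref{e:P1} and \eqref{e:P2} give $\|\phi\|_N^2\lesssim RE$. Hence $\lambda_2\gtrsim\rho/R$, and in particular the graph is connected.

For the upper bound we construct functions $\psi_1,\dots,\psi_p$ of energy $\lesssim1/R$. If $d\ge4$, let $\psi_j$ be the indicator of $\cV_j$. Since $r\le\theta_+/4$, only vertices with $\theta_+/2\le\ell_j\le2\theta_+$ contribute to its energy. There are $\lesssim k$ of them by \eqref{e:neck}, so the energy is $\lesssim1$.

If $d=3$, let $\psi_j$ equal $1$ for $\ell_j\le\theta_+$ and $0$ for $\ell_j\ge\rho^{1/4}$, and let it be affine in $\log\ell_j$ in between. Its values at $i$ and at a nearest neighbor of $i$ differ by $\lesssim\rho^{1/2}/(R\,\ell_j(\bY_i))$. A shell $\{\theta\le\ell_j\le2\theta\}$ with $\theta_+/2\le\theta\le\theta_0$ has $\mu_N$-mass $\lesssim\theta^2$. The energy is therefore at most a constant times
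\[
R^{-2}\int_{\{\theta_+/2\le\ell_j\le2\rho^{1/4}\}}\ell_j^{-2}\,d\mu_N\lesssim1/R .
\]

In both cases $t_0+\sum_jt_j\psi_j$ equals $t_0+t_j$ on $\cV_j$ and equals $t_0$ on $\gtrsim N$ vertices. Its squared norm is thus $\gtrsim\sum_{j=0}^pt_j^2$, and \eqref{e:Ray} gives $\lambda_{p+1}\lesssim\rho/R$.
\end{proof}

The passage from an eigengap to a clustering guarantee follows a familiar pattern; compare \cite{LR,SWY,PSZ}.

\begin{theorem}\label{t:cons}
Under the conditions of Theorem \ref{t:gap}, with probability at least $1-2/N$, spectral clustering with $p+1$ clusters satisfies
\[
\err\lesssim\rho^\beta\quad\text{if }d\ge4,\qquad\qquad\err\lesssim\frac1{\log(1/\rho)}\quad\text{if }d=3 .
\]
\end{theorem}

\begin{proof}
Put $\epsilon=\zeta/R$, which is small when $\rho_0$ is small. Let $\Phi_i\in\bbr^{p+1}$ be the $i$th row of the eigenvector matrix, multiplied by $(\sum_ld_l/d_i)^{1/2}$. Then $\sum_id_i\Phi_i\Phi_i^\top=(\sum_id_i)I$, and the algorithm clusters the vectors $\Phi_i/\|\Phi_i\|$. These are well defined because the first coordinate of $\Phi$ is a nonzero constant.

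By \eqref{e:Ray} and Theorem \ref{t:gap}, each coordinate of $\Phi$ has energy $\lesssim1/R$. By \eqref{e:P1} there are vectors ${\bf b}_j\in\bbr^{p+1}$ with
\[
\frac1N\sum_{j=0}^p\sum_{i\in\cV_j}\|\Phi_i-{\bf b}_j\|^2\lesssim\epsilon .
\]
Let $v_j\asymp1$ be the share of $\cV_j$ in the total degree. Then $\sum_jv_j{\bf b}_j{\bf b}_j^\top=I+O(\sqrt\epsilon)$, so the square matrix with columns $\sqrt{v_j}\,{\bf b}_j$ is orthogonal up to $O(\sqrt\epsilon)$. Hence $\|{\bf b}_j\|\asymp1$, and the unit vectors $z_j={\bf b}_j/\|{\bf b}_j\|$ are at distance at least $1$ from each other. Since $\|\Phi_i/\|\Phi_i\|-z_j\|\le2\|\Phi_i-{\bf b}_j\|/\|{\bf b}_j\|$, the partition $(\cV_j)$ has $K$-means cost $\lesssim\epsilon N$. The same is then true of the output.

It follows that, apart from $O(\epsilon N)$ exceptions, each $i\in\cV_j$ is assigned to a center at distance less than $1/2$ from $z_j$. Each $\cV_j$ contains a nonexceptional vertex, so each of these $p+1$ disjoint balls contains exactly one center. The output therefore agrees with $(\cV_j)$ on all nonexceptional vertices.

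Finally, by Lemma \ref{l:mass}(ii), the probability that a given vertex lies outside the set $\cV_J$ indexed by its label is $\lesssim\theta_+^m+(u\theta_+)^{-\alpha}\lesssim\rho$. By Chernoff's bound there are $\lesssim k\lesssim\epsilon N$ such vertices, with probability at least $1-e^{-k}\ge1-1/N$.
\end{proof}

The gap also reveals the number of atoms. Define $\hat p$ by
\[
\hat p+1=\#\bigl\{l:\lambda_l\le\rho R^{-1}\sqrt{\log(1/\rho)}\bigr\}.
\]
The cutoff involves only $k$, $N$ and $d$. Run the algorithm with $\hat p+1$ clusters. Let $\hat\pi_j$ and $\hat\bc_j$ be the proportion and the mean of the $\bY_i$ in cluster $j$. Give the index $0$ to the cluster whose mean has the smallest norm, and let $\hat\Gamma_0$ be its empirical distribution.

\begin{corollary}\label{c:est}
Under the conditions of Theorem \ref{t:gap}, let $\rho\to0$. Then $\bbP(\hat p=p)\to1$. After renumbering the clusters $1,\dots,p$, we have in probability
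\[
\hat\bc_j\to\bc_j\quad(1\le j\le p),\qquad\hat\pi_j\to\pi_j\quad(0\le j\le p),\qquad\hat\Gamma_0\Rightarrow\Gamma_0 .
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{t:gap}. By \eqref{e:cond}, $u\to\infty$, so $\mu\Rightarrow\Gamma$. Moreover $\mu(\theta_+\le\ell\le\theta)\lesssim\theta^m+\rho$ for every $\theta$. The restrictions of $\mu$ to $\{\ell_j\le\theta_+\}$ and to $\cD_0$ therefore converge weakly to $\pi_j\delta_{\bc_j}$ and $\pi_0\Gamma_0$. By the law of large numbers the same holds for $\mu_N$. The output differs from $(\cV_j)$ on $o(N)$ vertices. The index $0$ is assigned correctly because the mean of $\Gamma_0$ has norm less than one.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Fr\'echet factors with spherical noise}
The simulations in \cite[Section 6.1]{ADS} use $d=4$, two standard Fr\'echet factors and three clusters. The noise is $\sigma>0$ times a standard normal vector times an independent standard Fr\'echet variable. Condition (A1) holds with $\alpha=1$. The noise density satisfies
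\[
\|y\|^{d+1}g(y)=\int_0^\infty(2\pi\sigma^2s^2)^{-d/2}e^{-1/(2\sigma^2s^2)}s^{-2}e^{-1/(s\|y\|)}\,ds,
\]
which increases to a finite constant as $\|y\|\to\infty$. So (A2) holds as well. The number of neighbors used there is $k=\lceil N/(C\log N)\rceil+1$. For fixed $C$ this satisfies \eqref{e:cond} as soon as $N\to\infty$ and $u\ge(\log n)^b$ for some $b>(m+\alpha)/(\alpha m)$. Theorem \ref{t:cons} thus shows that this procedure is consistent at every noise level $\sigma$.

\subsection{Bivariate extremes}
The assumption $d\ge3$ cannot be removed. For $d=2$, number the $\bY_i$ in their cyclic order. The following theorem, proved in the Appendix, shows that in this numbering the bottom of the spectrum retains no information about $\Gamma$ to first order.

\begin{theorem}\label{t:d2}
Let $d=2$ and assume (A1) and (A2). Suppose that $k/\log N\to\infty$, $\rho\to0$ and $\rho\ge u^{-\alpha/(1+\alpha)}$. Then the following hold in probability.
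\begin{enumerate}
\item[(i)] For each fixed $q\ge1$, both $\lambda_{2q}/\rho^2$ and $\lambda_{2q+1}/\rho^2$ converge to $\pi^2q^2/6$.
\item[(ii)] The orthogonal projection on the first $2q+1$ eigenvectors of $L$ differs by $o(1)$, in operator norm, from the projection on the span of the vectors $(\cos(2\pi li/N))_i$ and $(\sin(2\pi li/N))_i$, $0\le l\le q$.
\item[(iii)] If $p=2$, each of the three clusters returned by the algorithm contains a fraction $1/3+o(1)$ of the extremes, whatever $\pi_0,\pi_1,\pi_2$ are. Moreover, there is $c>0$ with $\bbP(\err\ge c)\to1$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that spectral clustering of extremes does not need a disconnected graph or a discrete angular measure. In dimension three and higher the Laplacian itself separates the atoms from a continuous background of comparable mass. In dimension two it does not.

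Several questions remain. We do not know whether the second condition in \eqref{e:cond} is necessary. Without it the necks contain many more than $k$ points, and we expect the small eigenvalues to have a different order. We have not optimized $\beta$, and the rates in Theorem \ref{t:cons} are only upper bounds. Our constants depend on $d$ and $A$, so growing dimension is not covered. Finally, Lemma \ref{l:order} uses one-sided neighbor relations, and our results do not apply to the mutual $k$-NN graph.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{l:mass}}
By \eqref{e:ref}, we may prove (i), (iii) and (iv) in the reference model. We again write $\xi_0=\beps$ and $\xi_j=Z_j$.

(i) Restricting to $\max_jZ_j\le1$ gives $f(y)\gtrsim(1+\|y\|)^{-d-\alpha}$, so $h\gtrsim1$. Next let $\ell=\ell(x)=\ell_j(x)$ and $t\in[u,2u]$. The event that $\|\ba_j\|Z_j\in[t,t+u\ell]$ and all other factors are at most $1$ has probability $\gtrsim u\ell\cdot u^{-\alpha-1}$. On this event $\|tx-A\bZ\|\lesssim u\ell$. Thus $f(tx)\gtrsim u^{-\alpha-1}(u\ell)^{-m-\alpha}$, and \eqref{e:h} gives $h(x)\gtrsim(u\ell)^{-\alpha}\ell^{-m}$.

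(ii) On $\{J=0\}$ we have $\|\beps\|\ge\|\bX\|/(p+1)$. The law of $\bX$ restricted to this event therefore has density $\lesssim\|y\|^{-d-\alpha}$, which gives the first bound. The second bound is trivial if $\theta\le2/u$. Otherwise the conditions $\|\bX\|>u$, $J=j$ and $\ell_j(\bX/\|\bX\|)\ge\theta$ force $Z_j\gtrsim u$ and $\|\bX-\ba_jZ_j\|\gtrsim u\theta$. These two events are independent, and their probabilities are $\lesssim u^{-\alpha}$ and $\lesssim(u\theta)^{-\alpha}$.

(iii) For all $y\in\bbr^d$ and $\sigma>0$,
\begin{equation}\label{e:halo}
\bbP(\|\bX-y\|\le\sigma)\lesssim\sigma^d(1+\sigma)^\alpha f(y).
\end{equation}
By convolution it suffices to check this for $\beps$ alone. If $\sigma\le1$ or $\|y\|\ge2\sigma$, the density of $\beps$ varies by a bounded factor on the ball. Otherwise the right side is $\gtrsim1$.

We may assume $s\le\pi$. Let $\mathcal C(s,t)=\{y:t<\|y\|\le2t,\ y/\|y\|\in B(x,s)\}$, let $F^{[a]}$ be the Euclidean $a$-neighborhood of a set $F$, and put $C_0=2(1+\sum_j\|\ba_j\|)$. For a suitable $\sigma\asymp ts$, the ball of radius $\sigma$ around any point of $\mathcal C(Hs,t)^{[C_0ts]}$ meets $\mathcal C(s,t)$ in a set of volume $\gtrsim(ts)^d$. Integrating \eqref{e:halo} over $y\in\mathcal C(s,t)$ therefore gives
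\begin{equation}\label{e:shell}
\bbP\bigl(\bX\in\mathcal C(Hs,t)^{[C_0ts]}\bigr)\lesssim(1+ts)^\alpha\,\bbP(\bX\in\mathcal C(s,t)).
\end{equation}
We also have, for $0<\lambda\le1$ and $F\subset\{\|y\|>C_0\}$,
\begin{equation}\label{e:down}
\bbP(\lambda\bX\in F)\lesssim\lambda^\alpha\,\bbP(\bX\in F^{[C_0]}).
\end{equation}
To see this, put $\xi_j'=\lambda\xi_j$ if $\|\lambda\xi_j\|>1$. Otherwise let $\xi_j'$ be an independent uniform variable on the unit ball (for $j=0$) or on $[0,1]$ (for $j\ge1$). The density of $\xi_j'$ is at most $C$ times that of $\xi_j$ everywhere, and at most $C\lambda^\alpha$ times it outside the unit ball. If $\lambda\bX\in F$, then some $\|\xi_j'\|$ exceeds $1$, and the vector \eqref{e:model} built from the $\xi_j'$ lies in $F^{[C_0]}$. This proves \eqref{e:down}.

Let $t_*$ be the first of the numbers $u,2u,4u,\dots$ with $t_*s\ge1$, so that $t_*s\le\max(us,2)$. For those $t\le t_*$ in this sequence, \eqref{e:shell} gives $\bbP(\bX\in\mathcal C(Hs,t))\lesssim(1+us)^\alpha\bbP(\bX\in\mathcal C(s,t))$. For $t=2^it_*$, \eqref{e:down} with $\lambda=2^{-i}$ and \eqref{e:shell} give
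\[
\bbP(\bX\in\mathcal C(Hs,t))\lesssim2^{-i\alpha}(1+us)^\alpha\,\bbP(\bX\in\mathcal C(s,t_*)).
\]
Summing over $t$ proves (iii).

(iv) Let $s\le1/u$ and choose $y$ with $\dist(x,y)=2s$. By (iii), $\mu(B(y,s))\gtrsim\mu(B(y,3s))\ge\mu(B(x,s))$. Hence $\mu(B(x,3s))\ge(1+c)\mu(B(x,s))$ for a constant $c>0$. Iterating gives (iv). \qed

\subsection*{Proof of Proposition \ref{p:poinc}}
Potential estimates and chains of balls are the classical route to a Poincar\'e inequality \cite{HK}. Here we must also keep track of the loss caused by the lack of doubling. The point is that this loss occurs only in regions whose mass is small enough to absorb it.

Call $U=B(x_U,\ell_U/8)$, with $\ell_U=\ell(x_U)$, a \emph{core cap} if $x_U$ lies in a core, and a \emph{background cap} if $x_U\in\cD_0$. Write $aU$ for the concentric cap with $a$ times the radius. Put $\nu_U=\nu(\ell_U)$ and $M=\nu_U/\rho$. Let $\sigma=1/u$ for a core cap and $\sigma=\ell_U$ for a background cap, and put $t=\ell_U/\sigma\ge1$. Then $\nu_U\asymp t^{-\alpha}$ for a core cap, while $\nu_U\asymp\ell_U^m$ and $t=1$ for a background cap.

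Write $B_w=B(w,\Lambda r(w))$. By Lemma \ref{l:mass}(ii), \eqref{e:VC} and \eqref{e:r}, for all $w\in2U$,
\begin{equation}\label{e:basic}
\mu(4U)+\mu_N(4U)\lesssim\nu_U,\qquad r(w)\lesssim\ell_UM^{-1/m},\qquad B_w\subset4U .
\end{equation}

\emph{Step 1: three geometric bounds.} For $w\in2U$ and $z\in\bbS$ we claim that
\begin{align}
&\mu_N(B_w)\lesssim\rho\,t^{\alpha m/(m+\alpha)},\label{e:g1}\\
&\mu_N(B(w,s)\cap U)\lesssim\nu_U(s/\sigma)^\gamma\qquad\text{for }s\ge r(w),\label{e:g2}\\
&\int_{2U}{\bf 1}(z\in B_w)\,r(w)^{-m}\,dw\lesssim\log(2t).\label{e:g3}
\end{align}
The caps in \eqref{e:g1} and \eqref{e:g2} have $\mu$-mass at least $2\rho$, so by \eqref{e:VC} it suffices to bound their $\mu$-mass. In \eqref{e:g2} we may assume $s\le\sigma/4$, by \eqref{e:basic}. In \eqref{e:g3}, the points $w$ for which $r(w)$ lies in a given dyadic interval contribute $O(1)$. So we only have to count the dyadic intervals that occur.

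For a background cap, $r\asymp\rho^{1/m}$ on $2U$ by \eqref{e:rout}, and a cap of radius $s$ inside $4U$ has mass $\lesssim s^m+\rho$. All three claims follow.

For a core cap, \eqref{e:basic} and Lemma \ref{l:mass}(iii) give
\[
\mu(B_w)/\rho\lesssim\min\bigl\{M,\ (1+tM^{-1/m})^\alpha\bigr\}.
\]
If $M\ge t^{\alpha m/(m+\alpha)}$, then $tM^{-1/m}\le t^{m/(m+\alpha)}$. This proves \eqref{e:g1}. Lemma \ref{l:mass}(iv) with $s'=\sigma/4$ gives \eqref{e:g2}, since $B(w,\sigma/4)\subset4U$. For \eqref{e:g3}, the values $r(w)\in[\sigma,\ell_U]$ occupy $O(\log 2t)$ dyadic intervals. Suppose instead that $r(w)<\sigma$ and $z\in B_w$. Then $r(z)\le(\Lambda+1)r(w)$. If $r(z)\le r(w)$, parts (iv) and (iii) of the lemma give
\[
2\rho\lesssim\Bigl(\frac{r(z)}{r(w)}\Bigr)^\gamma\mu\bigl(B(w,(\Lambda+1)r(w))\bigr)\lesssim\Bigl(\frac{r(z)}{r(w)}\Bigr)^\gamma\rho .
\]
So $r(w)\asymp r(z)$, and these values occupy $O(1)$ dyadic intervals.

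\emph{Step 2: a potential estimate.} Let $b_U=|U|^{-1}\int_U\bar\phi(y)\,dy$ and $\Delta(x,w)=r(w)+\dist(x,w)$. We claim that
\begin{equation}\label{e:pot}
|\bar\phi(x)-b_U|\lesssim\int_{2U}\frac{\tau(B_w)}{r(w)}\,\Delta(x,w)^{1-m}\,dw,\qquad x\in U .
\end{equation}
Given $y\in U$, walk from $x_0=x$ to $y$ along the geodesic, which stays in $U$. Take steps of length $\dist(x_i,x_{i+1})=r(x_i)/4$, except that the last may be shorter. If $w\in B(x_i,r(x_i)/4)$, then $w\in2U$, $r(w)\asymp r(x_i)$ and $x_i,x_{i+1}\in B(w,r(w))$. Proposition \ref{p:osc} gives $|\bar\phi(x_i)-\bar\phi(x_{i+1})|\lesssim\tau(B_w)$. We average over such $w$ and sum over $i$. A given $w$ is used $O(1)$ times, because the corresponding $x_i$ are within $r(w)$ of $w$ and are spaced $\gtrsim r(w)$ apart. Thus
\[
|\bar\phi(x)-\bar\phi(y)|\lesssim\int_{2U}{\bf 1}\bigl([x,y]\cap B(w,r(w))\ne\emptyset\bigr)\,\tau(B_w)\,r(w)^{-m}\,dw .
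\]
In polar coordinates at $x$, the proportion of $y\in U$ for which the geodesic $[x,y]$ meets $B(w,r(w))$ is $\lesssim(r(w)/\Delta(x,w))^{m-1}$. Averaging over $y$ proves \eqref{e:pot}.

\emph{Step 3: the inequality on one cap.} We show that, for a suitable $\beta$,
\begin{equation}\label{e:local}
\int_U(\bar\phi-b_U)^2\,d\mu_N\lesssim\zeta\,E(4U).
\end{equation}
Let $\omega(s)=\min(1,s/\sigma)^{\gamma/3}$. Since $\omega(s)s^{-m}$ is decreasing, $\int_{2U}\omega(\Delta)\Delta^{-m}\,dw\lesssim\log(2t)$. The Cauchy--Schwarz inequality in \eqref{e:pot} therefore gives
\[
(\bar\phi(x)-b_U)^2\lesssim\log(2t)\int_{2U}\frac{\tau(B_w)^2}{r(w)^m}\Bigl(\frac{r(w)}{\Delta}\Bigr)^{m-2}\frac{dw}{\omega(\Delta)} .
\]
Since $\omega(s)/s$ is decreasing, $r(w)/\Delta\le\omega(r(w))/\omega(\Delta)$. With \eqref{e:basic} this yields $(r(w)/\Delta)^{m-2}\lesssim\chi/\omega(\Delta)$, where
\[
\chi=1\quad\text{if }m=2,\qquad\qquad\chi=\min(1,tM^{-1/m})^{\gamma/3}\quad\text{if }m\ge3 .
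\]
Summing \eqref{e:g2} over dyadic values of $s$ between $r(w)$ and $\sigma$ shows that $\int_U\omega(\Delta(x,w))^{-2}\mu_N(dx)\lesssim\nu_U$, because $2\gamma/3<\gamma$. By \eqref{e:CS}, \eqref{e:g1} and \eqref{e:g3},
\[
\int_{2U}\frac{\tau(B_w)^2}{r(w)^m}\,dw\lesssim t^{\alpha m/(m+\alpha)}\log(2t)\,E(4U).
\]
The left side of \eqref{e:local} is thus at most a constant times
\begin{equation}\label{e:factor}
\nu_U\,t^{\alpha m/(m+\alpha)}\log^2(2t)\,\chi
\end{equation}
times $E(4U)$. For a core cap, \eqref{e:factor} is $\asymp t^{-\alpha^2/(m+\alpha)}\log^2(2t)\chi$. For a background cap it is $\asymp\ell_U^m\chi$. Both are bounded, which settles $m=2$.

For $m\ge3$ choose $0<\beta\le\gamma/(3m)$ with $\beta<\alpha^2/(m+\alpha)^2$. Then $\chi\le(t^m/M)^\beta$. This is $\asymp\rho^\beta t^{(m+\alpha)\beta}$ for a core cap and $\asymp\rho^\beta\ell_U^{-m\beta}$ for a background cap. In both cases \eqref{e:factor} is $\lesssim\rho^\beta$, which proves \eqref{e:local}.

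\emph{Step 4: gluing the caps.} We average \eqref{e:pot} over $x\in U$ with respect to surface measure. We have $\int_U\Delta^{1-m}dx\lesssim\ell_U$. Summing over the dyadic values of $r(w)$, and using $m\ge2$, we also have $\int_{2U}{\bf 1}(z\in B_w)r(w)^{-1}dw\lesssim(\ell_UM^{-1/m})^{m-1}$ for each $z$. With \eqref{e:CS} and \eqref{e:basic} this gives
\begin{equation}\label{e:mean}
\Bigl(\frac1{|U|}\int_U|\bar\phi-b_U|\,dx\Bigr)^2\lesssim M^{-2+2/m}\tau(4U)^2\lesssim\Bigl(\frac\rho{\nu_U}\Bigr)^{1-2/m}E(4U).
\end{equation}

For each $j=0,\dots,p$ choose a family of caps $U$ centered in $\cD_j$ such that the caps $\frac12U$ cover $\cD_j$ and each dyadic range of $\ell$ contains $O(1)$ centers. The caps $4U$ then have bounded overlap. If $\frac12U$ meets $\frac12U'$, then $\ell_U\asymp\ell_{U'}$ and $|U\cap U'|\asymp|U|$. In that case \eqref{e:mean} gives
\[
(b_U-b_{U'})^2\lesssim(\rho/\nu_U)^{1-2/m}\bigl(E(4U)+E(4U')\bigr).
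\]
For $j\ge1$ fix a cap $U_j$ of the $j$th family with $\bc_j\in\frac12U_j$. Fix also a background cap $U_0$ of the family such that $\frac12U_0$ meets $\{\ell\ge\theta_0\}$. Define $b_j(\phi)=b_{U_j}$, which is linear in $\phi$.

Let $U$ belong to the $j$th family. If $j\ge1$, move from $x_U$ radially to $\bc_j$. If $j=0$, move radially away from the nearest atom until $\ell\ge\theta_0$, and then move to $\frac12U_0$ within $\{\ell\ge\theta_0\}$. This set is connected because $m\ge2$. The path gives a chain of distinct caps from $U$ to $U_j$ in which consecutive half-caps meet. Across the dyadic ranges of $\ell$ that it visits, $\nu$ increases geometrically, up to constants, from $\nu_U$ to order one. By the Cauchy--Schwarz inequality and bounded overlap,
\begin{equation}\label{e:chain}
(b_U-b_j)^2\lesssim
\begin{cases}(\rho/\nu_U)^{1-2/m}E&\text{if }m\ge3,\\ \log(2+1/\nu_U)\,E&\text{if }m=2.\end{cases}
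\end{equation}
In particular $(b_U-b_j)^2\lesssim RE$, since $\nu_U\gtrsim\rho$. Summing \eqref{e:chain} over the family gives $\sum_U\nu_U(b_U-b_j)^2\lesssim\rho^{1-2/m}E\le\zeta E$. Together with \eqref{e:local}, this shows that
\begin{equation}\label{e:region}
\int_{\cD_j}(\bar\phi-b_j)^2\,d\mu_N\lesssim\zeta E,\qquad j=0,\dots,p .
\end{equation}

\emph{Step 5: the necks.} Fix $j\ge1$. We claim that the oscillation of $\bar\phi$ on $\mathcal N=\{\theta_-/2\le\ell_j\le2\theta_+\}$ is $\lesssim E^{1/2}$.

The annulus $\mathcal A=\{\theta_-/4\le\ell_j\le\theta_-\}$ is connected and is covered by $O(1)$ caps $B(w,\ell(w)/(100\Lambda))$ with $w\in\mathcal A$. By \eqref{e:r}, Proposition \ref{p:osc} applies to each of them. With \eqref{e:CS} and \eqref{e:neck}, it shows that $|\bar\phi-b|\lesssim E^{1/2}$ on $\mathcal A$ for some number $b$. Let $\cW_0$ be the set of vertices in $\mathcal A$. Let $\cW$ be the set of vertices with $\theta_-/4\le\ell_j\le4\theta_+$, ordered by distance to $\bc_j$. Then $\tau(\cW)\lesssim E^{1/2}$ by \eqref{e:CS} and \eqref{e:neck}, and so $T(|\phi-b|;\cW_0)\lesssim E^{1/2}$ by \eqref{e:self}.

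Suppose that $\ell_j(x)\ge\theta_-/2$, and let $x'$ be the point with $\ell_j(x')=\theta_-/2$ on a geodesic from $x$ to $\bc_j$. Then $r(x)\le\dist(x,x')+r(x')\le\dist(x,x')+\theta_-/4$. Hence
\begin{equation}\label{e:reach}
B(x,r(x))\subset\{\ell_j\ge\theta_-/4\}.
\end{equation}
A vertex of $\cW\setminus\cW_0$ lies in the inward cap $B(\bc_j,\theta_0)$. It cannot fall under (b), because $B(\bc_j,1/u)$ contains $\gtrsim N$ sample points, which is more than $k$. So it has at least $\kappa k$ nearest neighbors closer to $\bc_j$, and these belong to $\cW$ by \eqref{e:reach}. Lemma \ref{l:order} now gives $T(|\phi-b|;\cW)\lesssim E^{1/2}$. By \eqref{e:reach} and $r\le\theta_+/4$, the $k$ sample points nearest to any $x\in\mathcal N$ belong to $\cW$. This proves the claim.

The set $\mathcal N$ contains a cap of the $j$th family, namely one whose half-cap contains a point with $\ell_j=\theta_-$. In the same way it contains a cap of the background family. By \eqref{e:chain} and the claim, $(b_j-b_0)^2\lesssim RE$, which is \eqref{e:P2}. We also get $(\bar\phi-b_j)^2\lesssim RE$ on $\mathcal N$, so that
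\[
\int_{\mathcal N}(\bar\phi-b_j)^2\,d\mu_N\lesssim\rho RE\lesssim\zeta E .
\]
Finally, $N^{-1}\sum_i(\phi_i-\bar\phi(\bY_i))^2\le\rho E$ by \eqref{e:self}. These two bounds and \eqref{e:region} give \eqref{e:P1}. \qed

\subsection*{Proof of Theorem \ref{t:d2}}
Since $k/\log N\to\infty$, we may assume that \eqref{e:VC} holds with $\eta\to0$. Let $\mathcal G$ be the $k$-NN graph. Let $\mathcal G_a$ be the unweighted graph that joins indices at cyclic distance at most $a$. The nearest neighbors of a point are consecutive on each side of it, so $\mathcal G\subset\mathcal G_k$. All edges have length $O(\rho)$, so their weights tend to $1$ uniformly.

\emph{Step 1: $\mathcal G\supset\mathcal G_{ck}$ for a constant $c>0$.} Suppose first that $\bY_i$ is at distance at least $\theta_0$ from all atoms. Lemma \ref{l:mass}(ii) gives $\rho\lesssim r_i+u^{-\alpha}$, and $u^{-\alpha}\le\rho^{1+\alpha}$. Thus $r_i\gtrsim\rho$. By Lemma \ref{l:mass}(i), $\bY_i$ has $\gtrsim k$ nearest neighbors on each side.

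Suppose next that $t=\dist(\bY_i,\bc_j)<\theta_0$. We claim that $\bY_i$ has $\gtrsim k$ nearest neighbors on the side facing $\bc_j$. If $r_i\le2t$, this follows from (a). If $r_i>2t$, then $B(\bY_i,r_i)$ contains $B(\bc_j,r_i/2)$ and has mass at most $2\rho$. So $r_i\le1/u$ by Lemma \ref{l:mass}(i), and each half of $B(\bY_i,r_i)$ has mass $\gtrsim\rho$ by Lemma \ref{l:mass}(iii).

Now take two indices at cyclic distance at most $ck$, with $c$ small. The arc between their points has length $O(\rho)$. If one of the points is at distance at least $\theta_0$ from all atoms, they are joined. Otherwise both are near the same atom, and the one farther from it has the other on the side facing the atom. They are again joined.

\emph{Step 2: $\mathcal G$ and $\mathcal G_{k/2}$ differ in $o(Nk)$ edges.} Fix a large $H$ and put $\epsilon^2=H^{-1}+H^{-\alpha}$. On $\{\ell\le2H/u\}$ let $h_1$ be the part of the integral \eqref{e:h} that comes from $u<t\le Hu$. On $\{\ell\ge1/(2H)\}$ let $h_1=(1-1/H)g_\infty/(\alpha c_X)$. Elsewhere let $h_1=0$. As $\|y\|\to\infty$,
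\[
f(y)\ge\bbE\bigl[g(y-A\bZ){\bf 1}(\|A\bZ\|\le\|y\|^{1/2})\bigr]=(1+o(1))g(y).
\]
Hence $h_1\le h$ for large $u$. The measure $\mu'$ with density $h-h_1$ eventually has mass $\lesssim\epsilon^2$. On the three regions this follows, respectively, from the regular variation of $\|\bX\|$, from $\mu\Rightarrow\Gamma$, and from Lemma \ref{l:mass}(ii).

Outside a set of $\mu$-mass $\lesssim\epsilon^2$, we have $\ell(x)\le H/u$ or $\ell(x)\ge1/H$. Uniformly over such $x$, the function $h_1$ is constant on $B(x,r(x))$ up to a factor $1+o(1)$. In the second case this is because $r\to0$. In the first case $ur(x)\to0$ by Lemma \ref{l:mass}(i), and $\log f$ is uniformly continuous on $\bbr^d$, because $\log g$ is so by (A2).

For each $z$, the set $\{x:z\in B(x,r(x))\}$ has $\mu$-mass at most $4\rho$, since the arc between such an $x$ and $z$ has mass at most $2\rho$. Therefore $\int\mu'(B(x,r(x)))\,\mu(dx)\lesssim\rho\epsilon^2$. By Markov's inequality, $\mu'(B(x,r(x)))\le\epsilon\rho$ outside a set of $\mu$-mass $\lesssim\epsilon$.

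The two exceptional sets are deterministic, so with probability tending to one they contain $O(\epsilon N)$ sample points. For every other $\bY_i$, the two halves of $B(\bY_i,r_i)$ have masses that differ by $O(\epsilon\rho)$. By \eqref{e:VC}, such a point has $k/2+O(\epsilon k)$ nearest neighbors on each side. Since $\epsilon$ is arbitrarily small, the claim follows.

\emph{Step 3: proof of (i) and (ii).} By passing to subsequences we may treat Steps 1 and 2 as deterministic statements. Put
\[
Q(\phi,\psi)=\frac1{Nk\rho^2}\sum_{i<j}w_{ij}(\phi_i-\phi_j)(\psi_i-\psi_j),\qquad\langle\phi,\psi\rangle_D=\frac1{Nk}\sum_id_i\phi_i\psi_i .
\]
The numbers $\lambda_l/\rho^2$ are the eigenvalues of $Q$ relative to $\langle\cdot,\cdot\rangle_D$. Let $\phi^{(l)}$ be corresponding orthonormal eigenvectors. Let $Q_0$ be defined like $Q$, but with the graph $\mathcal G_{k/2}$.

The forms of all the graphs $\mathcal G_a$ are diagonal in the Fourier basis. For $|q|\le N/2$ and $a\ge1$ we have $\sum_{1\le l\le a}(1-\cos(2\pi ql/N))\asymp a\min(1,(qa/N)^2)$. So the forms of $\mathcal G_{ck}$, $\mathcal G_{k/2}$ and $\mathcal G_k$ are comparable, and $Q\asymp Q_0$ by Step 1. The eigenvalue of $Q_0$ at frequency $q$, relative to $\|\cdot\|_N$, is
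\[
\frac2{k\rho^2}\sum_{1\le l\le k/2}\bigl(1-\cos(2\pi ql/N)\bigr)\asymp\min(q^2,\rho^{-2}).
\]
For fixed $q$ it converges to $\pi^2q^2/6$.

Let $F$ be a fixed trigonometric polynomial evaluated at the points $i/N$, and suppose that $\|\phi\|_N$ and $Q_0(\phi,\phi)$ are bounded. The increments of $F$ along edges of $\mathcal G_k$ are $O(\rho)$. By Step 2 and $d_i\asymp k$, we have $\|(d_i/k-1)_i\|_N\to0$. Step 2 and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{e:weak}
Q(\phi,F)-Q_0(\phi,F)\to0,\qquad\langle\phi,F\rangle_D-\frac1N\sum_i\phi_iF_i\to0 .
\end{equation}
The min--max principle now shows that $\limsup\lambda_l/\rho^2\le\pi^2\lfloor l/2\rfloor^2/6$. So $Q_0(\phi^{(l)},\phi^{(l)})$ is bounded, and the Fourier coefficients of $\phi^{(l)}$ have uniformly small tails in $\ell^2$.

Along a further subsequence, each $\lambda_l/\rho^2$ converges to some $\lambda_l^*$, and the coefficient sequences converge in $\ell^2$ to an orthonormal system. By \eqref{e:weak} and the eigenvalue equation, the $l$th limit is supported on the frequencies $q$ with $\pi^2q^2/6=\lambda_l^*$. Counting dimensions gives $\lambda_l^*\ge\pi^2\lfloor l/2\rfloor^2/6$, which proves (i). The first $2q+1$ limits span the frequencies of absolute value at most $q$. The eigenvectors of $L$ are the vectors $((d_i/k)^{1/2}\phi_i^{(l)})_i$, and they differ from $\phi^{(l)}$ by $o(1)$ in $\|\cdot\|_N$. This proves (ii).

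\emph{Step 4: proof of (iii).} By (ii), after an orthogonal transformation, the normalized rows are within $o(1)$ in mean square of
\[
3^{-1/2}\bigl(1,\ \sqrt2\cos(2\pi i/N),\ \sqrt2\sin(2\pi i/N)\bigr).
\]
Consider a partition into three groups with proportions $v_l$. Let $z_l$ be the mean of $(\cos(2\pi i/N),\sin(2\pi i/N))$ over group $l$. The $K$-means cost divided by $N$ is $\frac23(1-\sum_lv_l\|z_l\|^2)+o(1)$, uniformly over partitions.

Among subsets of the circle of a given normalized length $v$, the norm of the centroid is maximized exactly by arcs, up to null sets. This follows by projecting on the direction of the centroid. The maximum is $\sin(\pi v)/(\pi v)$. Hence $v_l\|z_l\|^2\le\pi^{-2}S(v_l)+o(1)$, where
\[
S(v)=\frac{\sin^2(\pi v)}v=\pi\int_0^1\sin(2\pi vs)\,ds .
\]
The function $S$ is strictly concave on $[0,1/2]$ and is at most $2$ on $[1/2,1]$. Also $S(1/3)=9/4$ and $S'(1/3)=3\sqrt3\pi/2-27/4>0$. So on $[0,1]$ it lies below its tangent at $1/3$, and touches the tangent only there. It follows that $\sum_lS(v_l)$ has its unique maximum on the simplex at $(1/3,1/3,1/3)$. Three equal blocks of consecutive indices attain the resulting bound asymptotically. The output therefore has $v_l\to1/3$.

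By Lemma \ref{l:mass}(ii) and $\mu\Rightarrow\Gamma$, the labels form four cyclic blocks of indices, up to $o(N)$ points. Two blocks belong to the atoms. They alternate with two blocks of noise, one for each arc between $\bc_1$ and $\bc_2$. All four have positive limiting proportions. In the limit the noise class is thus not an arc, and the normalized cost of the partition by labels exceeds the minimum by a positive constant. Reassigning a fraction $\epsilon$ of the points changes the normalized cost by at most $4\epsilon$. Hence $\err$ stays bounded away from zero. \qed

\end{document}
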